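# Robust estimation of a process that reacts to its measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study min-max one-step prediction of a scalar process whose one-step changes are bounded in mean square. The process is observed in uncorrelated noise of bounded variance, and may react to the measurement errors after a delay of $k$ periods. As the number of observations grows, a weighted least-squares estimator attains the min-max error among all estimators. For $k\le2$ it is exponential smoothing, and for long delays its weights decay linearly. For every $k\ge3$ there is a sharp threshold in the drift-to-noise ratio. Up to the threshold, all past observations receive positive weight, and the weights and the error have a closed form. Beyond it, only a finite window of data is used. For the time-averaged error, the same closed form is valid exactly up to a second, strictly larger threshold. Between the two thresholds it is attained by a linear estimator with some negative weights, and by no nonnegative weight function.

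**Keywords:** robust estimation, time-varying parameters, delayed feedback, exponential smoothing.

## 1 Introduction

A decision maker usually estimates a changing parameter in order to act on the estimate, and her actions may in turn move the parameter. A seller who overestimates demand sets too high a price, and a few periods later some of her customers have left. The drift of the parameter is then correlated with earlier measurement errors. The form of this reaction is rarely known, but it is often known that the reaction takes some time.

Den Boer (2013) proposes to choose the weights of a weighted least-squares estimator by a min-max criterion over a class of processes. For processes with bounded one-step changes he finds weights that decrease linearly to zero, a shape that also appears in Sacks and Ylvisaker (1978). His computations indicate that exponential smoothing loses up to seven percent. His model permits dependence between process and noise. However, the criterion that he minimizes is shown to equal the worst-case error only when the two are uncorrelated; in general it gives an upper bound with an extra factor of two. He also poses the min-max problem for the cumulative error as a topic for further study.

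In this paper we ask how the optimal weights depend on the speed with which the process can react. We allow arbitrary correlation between the process and all measurement errors that are at least $k$ periods old. We determine the exact worst-case error of every weight function. If the changes are bounded in mean square, we show that no estimator asymptotically improves on the best weight function.

For $k\le 2$, exponential smoothing is exactly optimal and linearly decaying weights are not, unless both reduce to using only the last observation. For $k\ge3$ there are three regimes, determined by the ratio $\delta$ of the drift bound to the noise level and by two thresholds $\delta_k<\delta_k'$. Let $\sigma^2$ bound the noise variance, let $\rho\in(0,1)$ solve $\delta\rho^k=(1-\rho)\sqrt{1-\rho^2}$, and write $v^2=\rho^{-2}-1$. In the limit of many observations we prove the following.

| | $\delta\le\delta_k$ | $\delta_k<\delta\le\delta_k'$ | $\delta>\delta_k'$ |
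|---|---|---|---|
| Optimal weights at a fixed time | all positive | finite window | finite window |
| Min-max error at a fixed time | $=\sigma^2v^2$ | $>\sigma^2v^2$ | $>\sigma^2v^2$ |
| Min-max time-averaged error | $=\sigma^2v^2$ | $=\sigma^2v^2$ | $>\sigma^2v^2$ |

For $\delta<1$, the two min-max errors coincide only in the first regime.

The closest earlier work is in information theory. The differenced measurements form a channel with first-order moving-average noise, whose input is the drift. Kim (2006) found the capacity of this Gaussian channel with immediate feedback. For $k=1$ our equation for $\rho$ is his, and our result in that case is essentially his computation restated as an estimation problem. Our stationary least favorable process is a delayed version of the signal used by him, which goes back to Schalkwijk and Kailath (1966) and Butman (1969). For delayed feedback, Yang and Kavčić (2007) and Sabag et al. (2022) characterize the capacity through optimization problems whose dimension grows with the delay. We are not aware of earlier closed forms with an exact range of validity, or of earlier work on the fixed-time problem with delay.

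Several of our tools are also known. Saddle points with a least favorable covariance are standard in robust filtering (Verdú and Poor, 1984), and our dual problem is an analogue of the modulus of continuity of Donoho (1994). Disturbances that depend causally on white noise occur in mixed $H_2/H_\infty$ theory (Zhou et al., 1994), where completing the square is a standard device. The link between positive solutions and positive characteristic roots is familiar from delay equations (Győri and Ladas, 1991).

Section 2 describes the model. Section 3 solves the min-max problem in dual form, and then treats short delays (3.1), the transition to a finite window (3.2), and the time-averaged error (3.3). Section 4 discusses what remains open. The proofs are collected in the Appendix.

**Notation.** We write $\mathbb N=\{1,2,\dots\}$ and $x^+=\max\{x,0\}$. Empty sums are zero and $0^0=1$. The backshift operator is $B$, so $(BX)(t)=X(t-1)$.

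## 2 Estimation of a reacting process

We observe $z(t)=Y(t)+\epsilon(t)$, $t\in\mathbb N$, where all variables are real and square integrable. Write $u(t)=Y(t)-Y(t-1)$. Fix $d>0$, $\sigma>0$ and $k\in\mathbb N$, and put $\delta=d/\sigma$. The uncertainty set $\mathcal Y_k$ consists of all pairs $(Y,\epsilon)$ such that

- (A1) $E[\epsilon(t)]=0$, $E[\epsilon(t)^2]\le\sigma^2$, and $E[\epsilon(t)\epsilon(t')]=0$ for $t\ne t'$;
- (A2) $E[u(t)^2]\le d^2$ for $t\ge2$;
- (A3) $E[Y(t)\epsilon(t')]=0$ for $t'>t-k$.

For example, (A3) holds if $\epsilon$ is a martingale difference sequence and $Y(t)$ is determined by the history up to time $t-k$. This history may include randomness unrelated to the noise. We write $\mathcal Y_k^{\rm as}$ for the subset in which $|u(t)|\le d$ almost surely, which is the bound used by den Boer (2013, Section 3.2).

A *weight function* is a map $\varphi:\{0,1,\dots\}\to[0,\infty)$ with $\sum_i\varphi(i)=1$ and $\sum_i i\varphi(i)<\infty$. The set of weight functions is $\Phi$. We write $a_i=\sum_{l\ge i}\varphi(l)$ for the tail sums. The weighted least-squares estimator is

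$$\hat Y[\varphi](t)=\sum_{i=0}^{t-1}\varphi(i)z(t-i)\Big/\sum_{i=0}^{t-1}\varphi(i),$$

as soon as the denominator is positive. Exponential smoothing is the case $\varphi(i)=(1-\lambda)\lambda^i$ with $0\le\lambda<1$.

We compare these estimators with all measurable functions $f_t=f_t(z(1),\dots,z(t))$. The min-max error at time $t$ and the min-max time-averaged error are

$$M_k(t)=\inf_{f_t}\sup_{\mathcal Y_k}E\big[(f_t-Y(t+1))^2\big],$$

$$L_k=\inf_{(f_t)}\limsup_{T\to\infty}\sup_{\mathcal Y_k}\frac1T\sum_{t=1}^TE\big[(f_t-Y(t+1))^2\big].$$

## 3 Optimal weight selection

Let $\mathcal H$ be the set of nonnegative sequences $h=(h_0,h_1,\dots)$ with $\sum_ih_i^2\le1$. For $h\in\mathcal H$ write $s_l=s_l(h)=(1-\sum_{i<l}h_i^2)^{1/2}$, $0\le l\le\infty$. Define

$$F(\varphi,h)=\sum_{i\ge0}\varphi(i)h_i+\delta\sum_{i\ge0}a_is_{i+k-1},\qquad J(\varphi)=\max_{h\in\mathcal H}F(\varphi,h),\qquad V=\inf_{\varphi\in\Phi}J(\varphi).$$

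One may think of $h_i^2$ as the share of the squared estimation error that is explained by the measurement error of age $i$. The function $J$ gives the exact worst-case error.

**Proposition 1.** *Let $\varphi\in\Phi$. If $\varphi(i)=0$ for all $i\ge t$, then*

$$\sup_{\mathcal Y_k}E\big[(\hat Y[\varphi](t)-Y(t+1))^2\big]=\sigma^2J(\varphi)^2.$$

*For general $\varphi\in\Phi$ this holds in the limit $t\to\infty$. Both statements remain true with $\mathcal Y_k^{\rm as}$ in place of $\mathcal Y_k$.*

On $\mathcal Y_k$, nothing is gained asymptotically by using other estimators.

**Theorem 1.** *The function $J$ has a unique minimizer $\varphi_k^*$ in $\Phi$, and $\varphi_k^*$ is nonincreasing. Moreover, $M_k(t)\ge\sigma^2V^2$ for every $t$, even if the noise is known to be i.i.d. Gaussian. Consequently*

$$M_k:=\lim_{t\to\infty}M_k(t)=\sigma^2V^2,$$

*this limit is attained by $\hat Y[\varphi_k^*]$, and $L_k\le M_k$.*

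The proof rests on a dual description of $V$. Call $h\in\mathcal H$ *$w$-feasible* if, with $h_{-1}=w$,

$$h_{l-1}-h_l\le\delta s_{l+k-1}\qquad\text{for all }l\ge0.\tag{1}$$

**Lemma 1.** *(a) The infimum $V$ is attained, and $V$ is the largest $w$ for which a $w$-feasible sequence exists. There is a $V$-feasible $h$ with $V\ge h_0\ge h_1\ge\cdots$.*

*(b) Let $h$ be $V$-feasible and let $J(\varphi)=V$. Then $F(\varphi,h)=V$, and $s_l>0$ for all finite $l$. If $\varphi(j)>0$, then (1) is an equality for all $l\le j$. Finally,*

$$\varphi(l)=h_l\Big(h_{-1}-\delta\sum_{i=0}^{l-k+1}\frac{a_i}{s_{i+k-1}}\Big)\qquad\text{for all }l\ge0.\tag{2}$$

### 3.1 Short delays

Let $\rho\in(0,1)$ be the unique solution of

$$\delta\rho^k=(1-\rho)\sqrt{1-\rho^2}.\tag{3}$$

It decreases from $1$ to $0$ as $\delta$ increases from $0$ to $\infty$. Put

$$c=\sqrt{1-\rho^2},\qquad v=c/\rho,\qquad \lambda=1+\rho-1/\rho,\qquad \kappa=\delta c=(1-\rho)(1-\rho^2)\rho^{-k}.$$

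The polynomial $P(x)=(1-x)(1-\rho x)-\kappa x^k$ vanishes at $\rho$. Let $Q(x)=P(x)/(1-x/\rho)=\sum_jQ_jx^j$. Then $Q(x)=1-\rho^2x$ if $k=1$, and

$$Q(x)=1-\lambda x+(1-\rho)(1-\rho^2)\sum_{j=2}^{k-1}(x/\rho)^j\qquad\text{if }k\ge2.\tag{4}$$

Define real numbers $b_i$ and $\psi(i)$ by

$$1/Q(x)=\sum_{i\ge0}b_ix^i,\qquad\psi(i)=b_i-b_{i+1}.$$

For $k\le2$ the polynomial $Q$ has degree at most one, and this leads to exponential smoothing.

**Theorem 2.** *(a) If $k=1$, then $\varphi_1^*(i)=(1-\rho^2)\rho^{2i}$ and $M_1=\sigma^2v^2$.*

*(b) If $k=2$, then $\varphi_2^*(i)=(1-\lambda^+)(\lambda^+)^i$. We have $M_2=\sigma^2v^2$ if $\delta^2\le(\sqrt5-1)/2$, and $M_2=\sigma^2+d^2$ otherwise.*

The main step holds for all delays.

**Lemma 2.** *For every $k$ we have $V\ge v$. Equality holds if and only if $\psi\in\Phi$, and then $\varphi_k^*=\psi$.*

**Remark 1 (Long delays).** Suppose that the linearly decaying weights of den Boer (2013, Theorem 2) use $N$ observations for large $t$. If $k>N$, the changes and the measurement errors that enter this estimator's error are uncorrelated, so its worst-case error is the same as without reaction. The worst-case error of any other weight function is at least what it is without reaction. Hence $\varphi_k^*$ is the linearly decaying weight function for all $k>N$.

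### 3.2 From infinite to finite memory

For $k\ge3$, consider the condition

$$\kappa\le\max_{x\ge1}\,(x-1)(\rho x-1)x^{-k}.\tag{5}$$

As a function of $\rho$, the left side decreases strictly from $\infty$ to $0$. The right side is positive, continuous and nondecreasing. There is therefore a number $\delta_k\in(0,\infty)$ such that (5) holds if and only if $\delta\le\delta_k$.

**Theorem 3.** *Let $k\ge3$.*

*(a) If $\delta\le\delta_k$, then $\varphi_k^*=\psi$, every weight is strictly positive, and $M_k=\sigma^2v^2$.*

*(b) If $\delta>\delta_k$, then $\varphi_k^*$ has finite support, and $M_k>\sigma^2v^2$.*

Condition (5) enters through the signs of the coefficients $b_i$.

**Lemma 3.** *Let $k\ge3$. If $\delta\le\delta_k$, then $0<\lambda<\rho$ and $0<b_{i+1}\le\lambda b_i$ for all $i$. If $\delta>\delta_k$, then $b_i<0$ for some $i$.*

**Remark 2 (An example).** For $k=3$, condition (5) says that the quadratic $Q$ has a positive zero, which gives $\delta_3\approx0.190$. Take $\sigma=1$ and $d=3/16$. Then $M_1\approx0.677$, $M_2=9/16$, $M_3\approx0.488$, and $M_k\approx0.434$ for $k\ge6$. The bound for dependent noise in den Boer (2013, Proposition 1) is approximately $0.868$.

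### 3.3 Time-averaged error

A process that is least favorable at one moment need not be so at all moments. The closed form therefore has a larger range of validity for the time-averaged error. This range is described by

$$(k-1)(1-\rho^2)\le\rho.\tag{6}$$

Condition (6) always holds for $k=1$. For $k\ge2$ it is equivalent to $\delta\le\delta_k'$, where $\delta_k'$ is the value of $\delta$ that gives equality.

**Theorem 4.** *For every $k$ we have $L_k\ge\sigma^2v^2$, with equality if and only if (6) holds. In that case $\psi$ is absolutely summable, and $L_k$ is attained by*

$$\tilde Y(t)=\sum_{i\ge0}\psi(i)\,z(\max\{t-i,1\}).$$

*If $k\ge3$, then $\delta_k<\delta_k'$. For $\delta_k<\delta\le\delta_k'$, some $\psi(i)$ is negative, and no estimator $\hat Y[\varphi]$ with $\varphi\in\Phi$ attains $L_k$.*

The upper bound depends on the following property of $Q$.

**Lemma 4.** *Let $\nu=Q(\rho)Q(1/\rho)$ and $\gamma=\rho+2\rho^2+k(1-\rho^2)$. Then $\gamma>1$ and*

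$$\nu=\frac{\gamma\delta^2}{v^2},\qquad\frac{v\rho^{k-1}}{Q(\rho)}=\frac\delta\nu,\qquad Q(1)^2-\nu=\frac{\delta^2}{v^2}\big(\rho-(k-1)(1-\rho^2)\big).\tag{7}$$

*If (6) holds, then $|Q(x)|^2\ge\nu$ for $|x|=1$, and $Q$ has no zeros in $|x|\le1$.*

If the drift bound is below the noise level, the two criteria separate exactly where the memory becomes finite.

**Theorem 5.** *Let $k\ge3$ and $\delta<1$. Then $L_k=M_k$ if and only if $\delta\le\delta_k$.*

**Remark 3 (Computation).** Let $k\ge2$ and assume (6). With $z(t)=\tilde Y(t)=z(1)$ for $t\le0$, the definition of $\psi$ gives

$$\tilde Y(t)=(1-\lambda)z(t)+\lambda\tilde Y(t-1)+\sum_{j=2}^{k-1}Q_j\big(z(t+1-j)-\tilde Y(t-j)\big).$$

This is the exponential smoothing recursion, corrected by $k-2$ older forecast errors.

**Remark 4 (Size of the thresholds).** Substitute $\rho=e^{-\theta/k}$ and $x=e^{y\theta/k}$ in (5), and multiply by $(k/\theta)^2$. The function being maximized is then bounded in absolute value by $y(y+1)e^{-y\theta/3}$. The two sides thus converge to $2e^\theta$ and $\max_{y\ge0}y(y-1)e^{-y\theta}$ as $k\to\infty$. The limiting critical value of $\theta$ is

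$$\tau=\max_{y>1}\frac{\log(y(y-1)/2)}{y+1}\approx0.3873.$$

For (6) it is $1/2$. By (3),

$$k^{3/2}\delta_k\to\sqrt2\,\tau^{3/2}e^\tau\approx0.502,\qquad k^{3/2}\delta_k'\to\sqrt e/2\approx0.824.$$

## 4 Discussion

Muth (1960) justified exponential smoothing by a specific model for the process. In the present setting, exponential and linearly decaying weights are the two ends of one family of min-max solutions, indexed by the reaction delay. Within this family the memory of the optimal estimator changes from infinite to finite at an explicit threshold. If $\delta<1$, this is also the point at which the fixed-time and time-averaged criteria begin to differ.

Several questions remain. First, we have not found a formula for $L_k$ when $\delta>\delta_k'$. For $\delta>\delta_k$ we characterize $\varphi_k^*$ by Lemma 1, but we do not know how its window length behaves near the threshold.

Second, our lower bounds for arbitrary estimators use Gaussian processes, and so they concern the mean-square bound (A2). Under the almost sure bound, $\varphi_k^*$ is still the optimal weight function at a fixed time, in the limit $t\to\infty$, by Proposition 1. Nonlinear estimators might do better there.

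Finally, Theorem 4 suggests that $-\log\rho$ is the delayed-feedback capacity of the associated channel exactly when (6) holds. We have not proved the corresponding coding theorem.

## Appendix: proofs

By scaling we take $\sigma=1$ and $d=\delta$. We use three classical results.

- *Minimax theorem* (Fan, 1953). Let $X$ be compact and convex and $W$ convex. If a real function $g(x,w)$ is concave and continuous in $x$ and convex in $w$, then $\inf_w\max_xg=\max_x\inf_wg$.
- *Pringsheim's theorem.* A power series with nonnegative coefficients and radius of convergence $r\in(0,\infty)$ is singular at $r$.
- *The Kolmogorov–Szegő formula, combined with Jensen's formula.* Let $(\epsilon(t))_{t\in\mathbb Z}$ be i.i.d. standard normal. Let $H$ have real coefficients and be analytic on the closed unit disc, with $H(0)=1$. The smallest mean squared error in predicting $H(B)\epsilon$ one step ahead from its whole past is $\prod_j|x_j|^{-2}$, where the $x_j$ are the zeros of $H$ in the open disc.

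**Proof of Proposition 1.** Let $\varphi(i)=0$ for $i\ge t$. The error $e=Y(t+1)-\hat Y[\varphi](t)$ equals

$$e=\sum_{i=0}^{t-1}a_iu(t+1-i)-\sum_{i=0}^{t-1}\varphi(i)\epsilon(t-i).$$

We work in $L^2$. For the upper bound assume $e\ne0$, and put $\xi=e/\|e\|$. Let $h_i$ be the norm of the projection of $\xi$ on $\epsilon(t-i)$, with $h_i=0$ for $i\ge t$. Let $\xi_l$ be $\xi$ minus its projections on the $\epsilon(t-i)$ with $i<\min\{l,t\}$. By (A1), $h\in\mathcal H$ and $\|\xi_l\|=s_l$. By (A3), $u(t+1-i)$ is orthogonal to $\epsilon(t-l)$ for $l<i+k-1$. Therefore

$$\|e\|=\sum_ia_i\langle\xi_{i+k-1},u(t+1-i)\rangle-\sum_i\varphi(i)\langle\xi,\epsilon(t-i)\rangle\le F(\varphi,h)\le J(\varphi).\tag{8}$$

For the lower bound, take $h\in\mathcal H$. Setting $h_i=0$ for $i\ge t$ does not decrease $F$, and by continuity we may assume $s_t>0$. Let $X_t=X_{t+1}=\cdots$ be a uniform random sign. For $l=t-1,\dots,0$, let $X_l$ be $X_{l+1}$ times an independent sign with mean $s_{l+1}/s_l$. Put $Y(1)=0$ and, for $0\le l<t$,

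$$u(t+1-l)=\delta X_{l+k-1},\qquad\epsilon(t-l)=(s_{l+1}X_{l+1}-s_lX_l)/h_l,$$

with $\epsilon(t-l)=0$ if $h_l=0$. All later changes and errors are zero.

Given $X_{l+1},X_{l+2},\dots$, the variable $\epsilon(t-l)$ has mean zero and variance at most one. Hence $(Y,\epsilon)\in\mathcal Y_k^{\rm as}$. Since $E[X_0X_l]=s_l$, we have $E[X_0\epsilon(t-l)]=-h_l$. It follows that $\|e\|\ge E[X_0e]=F(\varphi,h)$.

For general $\varphi$, apply this result to its normalized truncations, and use

$$|J(\varphi)-J(\varphi')|\le\sum_i(1+\delta(i+1))\,|\varphi(i)-\varphi'(i)|.\qquad\square$$

**Proof of Theorem 1.** Take the nonincreasing $V$-feasible sequence $h$ from Lemma 1(a). Since $a_i=1-\sum_{j<i}\varphi(j)$, equation (2) determines a minimizer recursively, so the minimizer is unique. Both factors in (2) are nonincreasing in $l$, and both are positive when $\varphi(l)>0$. Hence $\varphi_k^*$ is nonincreasing.

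Fix $t$. Let $\eta$ and $(\epsilon(j))_{j\in\mathbb Z}$ be i.i.d. standard normal, and put

$$S_l=s_\infty\eta-\sum_{i\ge l}h_i\epsilon(t-i),\qquad\text{so that }E[S_l^2]=E[S_0S_l]=s_l^2.$$

Start from $Y(0)=-\epsilon(0)$, so that $z(0)=0$, and let

$$u(t+1-l)=(h_{l-1}-h_l)\,S_{l+k-1}/s_{l+k-1}^2,\qquad0\le l\le t.$$

Later changes are zero. Restricted to positive times, this pair satisfies (A3) by construction. It satisfies (A2) by (1) and the monotonicity of $h$. For $1\le l\le t$,

$$E\big[S_0\,(z(t+1-l)-z(t-l))\big]=(h_{l-1}-h_l)-h_{l-1}+h_l=0.$$

By joint normality, $S_0$ is independent of $z(1),\dots,z(t)$. From $Y(t+1)=z(t)-\epsilon(t)+u(t+1)$ we get $E[S_0Y(t+1)]=h_0+(V-h_0)=V$.

Every estimator with finite error therefore satisfies $E[S_0(Y(t+1)-f_t)]=V$. The Cauchy–Schwarz inequality gives $M_k(t)\ge V^2$. The remaining assertions follow from Proposition 1. $\square$

**Proof of Lemma 1.** (a) Taking $h=0$ shows that $J(\varphi)\ge\delta\sum_i(i+1)\varphi(i)$. A minimizing sequence is thus tight, and by Fatou's lemma any limit point is a minimizer in $\Phi$.

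We can write

$$F(\varphi,h)=\sum_j\varphi(j)\ell_j(h),\qquad\ell_j(h)=h_j+\delta\sum_{i=0}^js_{i+k-1}.$$

If $h$ is $w$-feasible, summing (1) gives $\ell_j(h)\ge w$ for all $j$. Hence $V\ge w$.

In the variables $h_i^2$, the set $\mathcal H$ is convex and compact in the product topology, and $F$ is concave and continuous. Also, $F$ is affine in $\varphi$. The minimax theorem yields $g\in\mathcal H$ with $\ell_j(g)\ge V$ for all $j$. Put

$$h_j=\Big(V-\delta\sum_{i=0}^js_{i+k-1}(g)\Big)^+.$$

Then $V\ge h_0\ge h_1\ge\cdots$ and $h_j\le g_j$. Consequently $h_{l-1}-h_l\le\delta s_{l+k-1}(g)\le\delta s_{l+k-1}(h)$, so $h$ is $V$-feasible.

(b) We have $V\le\sum_j\varphi(j)\ell_j(h)\le J(\varphi)=V$. Thus $h$ maximizes $F(\varphi,\cdot)$, and $\ell_j(h)=V$ whenever $\varphi(j)>0$. The latter forces equality in (1) for $l\le j$.

If $n$ were the first index with $s_n=0$, then $h_{n-1}>0=h_n=s_{n+k-1}$, contrary to (1).

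To obtain (2), replace $h_l$ by $h_l+x$ and divide the whole sequence by $n(x)=(1+2xh_l+x^2)^{1/2}$. This changes $s_j$ into $(s_j^2+2xh_l+x^2)^{1/2}/n(x)$ for $j\le l$, and into $s_j/n(x)$ for $j>l$. The derivative of $F$ at $x=0$ is

$$\varphi(l)+\delta h_l\sum_{i=0}^{l-k+1}\frac{a_i}{s_{i+k-1}}-h_lV.$$

If $h_l>0$, it must vanish. If $h_l=0$, it must be nonpositive and it equals $\varphi(l)\ge0$, so again it vanishes. $\square$

**Proof of Theorem 2.** For $k=1$ we have $b_i=\rho^{2i}$, and Lemma 2 applies.

Let $k=2$, so that $b_i=\lambda^i$. Put $r=(\sqrt5-1)/2$, which satisfies $r+r^2=1$. The conditions $\lambda\ge0$, $\rho\ge r$ and $\delta^2\le r$ are equivalent. When they hold, Lemma 2 applies again.

Now let $\delta^2>r$. The weight function concentrated at $0$ has $J=\max_h(h_0+\delta s_1)=\sqrt{1+\delta^2}=:w$. By Lemma 1(a) it suffices to find a $w$-feasible sequence. Take $h_0=1/w$ and $h_l=\delta r^{l-1/2}/w$ for $l\ge1$, so that $s_l=\delta r^{l-1}/w$ for $l\ge1$. For $l=0$, (1) is an equality. For $l=1$ it reads $1\le\delta\sqrt r+\delta^2r$, and for $l\ge2$ it reads $\sqrt r\le\delta$. Both inequalities hold. $\square$

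**Proof of Lemma 2.** Let $h_l=c\rho^l$ for $l\ge-1$. Then $h_{-1}=v$ and $s_l=\rho^l$. By (3), equality holds throughout (1). Hence $V\ge v$, and $F(\varphi,h)=v$ for every $\varphi\in\Phi$.

For this $h$, consider (2) as a recursion for real numbers $\varphi(l)$, with $a_i=1-\sum_{j<i}\varphi(j)$. In terms of the formal series $W(x)=\sum\varphi(l)x^l$ and $A(x)=\sum a_lx^l$, it reads

$$(1-\rho x)W=cv-\kappa x^{k-1}A,\qquad(1-x)A=1-xW.$$

Eliminating $W$ gives $PA=1-x/\rho$, that is, $A=1/Q$. So $\psi$ is the unique solution. If $V=v$, Lemma 1(b) now gives $\psi=\varphi_k^*\in\Phi$.

Conversely, let $\psi\in\Phi$. Its tail sums are the $b_i$. Since $\psi\ge0$, letting $l\to\infty$ in the second factor of (2) shows that $D:=\delta\sum_ib_i/s_{i+k-1}\le v$.

Take $g\in\mathcal H$ and write $r_l=s_l(g)$, so that $r_n^2=r_\infty^2+\sum_{l\ge n}g_l^2$. By the Cauchy–Schwarz inequality and (2),

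$$F(\psi,g)^2\le F(\psi,h)\Big(\sum_l\frac{\psi(l)}{h_l}g_l^2+\delta\sum_i\frac{b_i}{s_{i+k-1}}r_{i+k-1}^2\Big)=v\Big(v\sum_lg_l^2+Dr_\infty^2\Big)\le v^2.$$

Hence $J(\psi)=V=v$. $\square$

**Proof of Theorem 3.** If $\delta\le\delta_k$, Lemma 3 shows that $\psi$ is a strictly positive element of $\Phi$. Lemma 2 then gives (a).

If $\delta>\delta_k$, some $b_i$ is negative. Thus $\psi\notin\Phi$ and $V>v$. It remains to show that $V=v$ whenever $\varphi_k^*$ has infinite support.

Assume infinite support, and let $h$ be $V$-feasible. By Lemma 1(b), all inequalities in (1) are equalities. Put $\tilde h_l=h_l/(c\rho^l)$ and $\tilde s_l=s_l/\rho^l$. By (3),

$$\tilde h_{l-1}=\rho\tilde h_l+(1-\rho)\tilde s_{l+k-1}\quad(l\ge0),\qquad\tilde s_{l-1}^2=(1-\rho^2)\tilde h_{l-1}^2+\rho^2\tilde s_l^2\quad(l\ge1).\tag{9}$$

Let $Z_l=(\tilde h_l,\tilde s_l,\dots,\tilde s_{l+k-1})$, and let $\omega_l$ be the difference between its largest and smallest entries. By (9), every entry of $Z_{l-1}$ lies between the extreme entries of $Z_l$. Hence $\omega_0\le\omega_1\le\cdots$.

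A quadratic mean is at least the corresponding arithmetic mean. Therefore $Z_{l-1}\ge\Pi Z_l$ entrywise, where $\Pi$ is the stochastic matrix obtained by dropping the squares in (9). In this matrix, the first coordinate depends on itself and on the last. The second depends on the first, and every later coordinate depends on its predecessor. So $\Pi$ is irreducible and aperiodic, and some power $\Pi^n$ has all entries at least $\beta>0$.

It follows that $\min Z_{l-n}\ge\min Z_l+\beta\omega_l$ for $l\ge n$. Iterating gives $\min Z_0\ge j\beta\omega_0$ for every $j\in\mathbb N$, and so $\omega_0=0$. All entries of $Z_0$ thus equal $\tilde s_0=1$. By (9), $\tilde h_{-1}=1$, which means $V=v$. $\square$

**Proof of Lemma 3.** We have $P'<0$ on $[0,1]$ and $P<0$ on $[1,1/\rho]$. Hence $Q>0$ on $[0,1/\rho]$. So $Q$ has a positive zero if and only if $P$ has a zero in $(1/\rho,\infty)$, which is equivalent to (5).

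Suppose $Q(y)=0$ with $y>0$. The polynomial $Q(x)/(1-x/y)$ has constant term $1$. For $j\ge1$ its $j$-th coefficient is

$$y^{-j}\sum_{i\le j}Q_iy^i=-y^{-j}\sum_{i>j}Q_iy^i\le0,$$

by (4). Its reciprocal therefore has nonnegative coefficients. Multiplying by $1/(1-x/y)$ shows that all $b_i$ are positive. With $b_i=0$ for $i<0$, we have

$$b_{i+1}=\lambda b_i-\sum_{j\ge2}Q_jb_{i+1-j}\le\lambda b_i.$$

Also $\lambda=b_1>0$, and $\lambda<\rho$ by its definition.

Conversely, suppose all $b_i$ are nonnegative. Since $Q$ is not constant, the series of $1/Q$ has a finite radius of convergence. By Pringsheim's theorem $Q$ has a positive zero. $\square$

**Proof of Theorem 4.**

*Upper bound.* Assume (6), and put $A=1/Q$. By Lemma 4 the $b_i$ decay exponentially. Fix $T$ and $(Y,\epsilon)\in\mathcal Y_k$. Replace $\epsilon(t)$ by zero outside $1\le t\le T$, and $u(t)$ by zero outside $2\le t\le T+1$. We work in the Hilbert space of random sequences on $\mathbb Z$ with $\|X\|^2=\sum_tE[X(t)^2]$. Define

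$$e=A(B)\big(u+(1-B)\epsilon\big)-\epsilon.\tag{10}$$

For $1\le t\le T$ we have $Y(t+1)-\tilde Y(t)=e(t+1)-b_t\epsilon(1)$. Since $\sum_tb_t^2<\infty$, it suffices to prove $\|e\|^2\le v^2T$.

Let $X=c(1-\rho B)^{-1}\epsilon$ and $y=u+\delta B^kX$. By (A1), $\|X\|^2=\|\epsilon\|^2\le T$. The identities

$$(1-B)\epsilon-\delta B^kX=\frac{P(B)}{1-\rho B}\,\epsilon,\qquad\frac{1-B/\rho}{1-\rho B}\,\epsilon=\epsilon-vBX$$

give $e=-vBX+A(B)y$.

Now $y(t)$ is orthogonal to $\epsilon(t')$ for $t'>t-k$. For $i\ge0$, the difference $X(t+i-1)-\rho^{i+k-1}X(t-k)$ is a linear combination of such $\epsilon(t')$. Hence, with $w=\langle B^kX,y\rangle$, we have $\langle BX,A(B)y\rangle=\rho^{k-1}w/Q(\rho)$. By Lemma 4 and Parseval's identity,

$$\|e\|^2\le v^2\|X\|^2-\frac{2\delta w}\nu+\frac{\|y\|^2}\nu=\Big(v^2-\frac{\delta^2}\nu\Big)\|X\|^2+\frac{\|u\|^2}\nu.$$

The coefficient $v^2-\delta^2/\nu=v^2(1-1/\gamma)$ is positive, and $\|u\|^2\le\delta^2T$. So $\|e\|^2\le v^2T$.

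*Lower bound.* Let $U(x)=\sum_{j\ge k}U_jx^j$ have real coefficients and be analytic on the closed unit disc, with $\|U\|_2^2:=\sum_jU_j^2\le\delta^2$. Take i.i.d. standard normal noise on $\mathbb Z$, and put $u=U(B)\epsilon$ and $Y(0)=-\epsilon(0)$. On positive times this defines an element of $\mathcal Y_k$.

We have $z(0)=0$, and the differences of $z$ are $H(B)\epsilon$ with $H(x)=1-x+U(x)$. Moreover, $\epsilon(t+1)$ is independent of $(z(1),\dots,z(t),Y(t+1))$. For every estimator and every $t$, the Kolmogorov–Szegő formula gives

$$E\big[(f_t-Y(t+1))^2\big]=E\big[(f_t-z(t+1))^2\big]-1\ge\prod_j|x_j|^{-2}-1,\tag{11}$$

where the $x_j$ are the zeros of $H$ in the open disc.

For $r\in(0,1)$, write $\kappa^{(r)}$ and $Q^{(r)}$ for $\kappa$ and $Q$ with $\rho$ replaced by $r$. Put $U^{(r)}(x)=-\kappa^{(r)}x^k/(1-rx)$. Then

$$\|U^{(r)}\|_2^2=D(r):=(1-r)^2(1-r^2)r^{-2k},\qquad1-x+U^{(r)}(x)=\frac{1-x/r}{1-rx}\,Q^{(r)}(x).$$

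Since $D(\rho)=\delta^2$, the choice $U=U^{(\rho)}$ in (11) gives $L_k\ge v^2$.

*Strictness.* Suppose (6) fails, so that $Q(1)^2<\nu$ by (7). For $0<r<q<1$ let

$$U(x)=U^{(r)}(x)-Q^{(r)}(q)\,\frac{1-x/r}{1-rx}\cdot\frac{(1-q^2)(x/q)^k}{1-qx}.$$

Then $H$ vanishes at both $r$ and $q$. After division by $x^k$, the first term of $U$ is a multiple of $1/(1-rx)$ and the second vanishes at $r$. Their coefficient sequences are therefore orthogonal. The factor $(1-x/r)/(1-rx)$ has modulus $1/r$ on the unit circle. Hence

$$\|U\|_2^2=D(r)+Q^{(r)}(q)^2(1-q^2)\,r^{-2}q^{-2k}.$$

Logarithmic differentiation gives $D'(\rho)=-2\gamma\delta^2/(\rho c^2)=-2\nu/\rho^3$. With $r=\rho/q$ and $q\uparrow1$ we obtain

$$\|U\|_2^2=\delta^2+2\rho^{-2}\big(Q(1)^2-\nu\big)(1-q)+o(1-q).$$

For $q$ close to $1$ this is less than $\delta^2$, and it remains so if $r$ is decreased slightly. Then $rq<\rho$, and (11) gives $L_k\ge(rq)^{-2}-1>v^2$.

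*The intermediate regime.* Let $k\ge3$. At $\delta=\delta_k$, Lemma 3 and the Cauchy–Schwarz inequality give

$$Q(1)^{-2}=\Big(\sum_ib_i\Big)^2<\sum_ib_i\rho^i\sum_ib_i\rho^{-i}=\nu^{-1}.$$

The last series converges because $\lambda<\rho$. By (7), condition (6) is strict at $\delta_k$, so $\delta_k<\delta_k'$.

Let $\delta_k<\delta\le\delta_k'$. Some $b_i=\sum_{l\ge i}\psi(l)$ is negative, and hence so is some $\psi(l)$. Take $\varphi\in\Phi$ and put $A_\varphi(x)=\sum_ia_ix^i$. For the process defined by $U^{(\rho)}$ we have $|H|=|Q|/\rho$ on the unit circle. The mean squared error of $\hat Y[\varphi](t)$ therefore converges to $\rho^{-2}\|A_\varphi Q\|_2^2-1$. The series $A_\varphi Q$ has constant term $1$. It is not constant, because all $a_i$ are nonnegative. So the limit exceeds $v^2$. $\square$

**Proof of Lemma 4.** From the definition of $P$,

$$Q(1)=(1-\rho^2)\rho^{1-k},\qquad Q(1/\rho)=(1-\rho)\rho^{2-2k},\qquad Q(\rho)=-\rho P'(\rho)=(1-\rho)\gamma.$$

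Together with $\delta/v=(1-\rho)\rho^{1-k}$, these give (7). Also $\gamma\ge1+\rho+\rho^2$.

Assume (6). If $k\le2$, then $Q(x)=1-\alpha x$ with $0\le\alpha<1$. In that case $|Q(x)|\ge Q(1)\ge\sqrt\nu$ on the closed disc.

Let $k\ge3$, and define

$$R(x)=\frac{Q(x)Q(1/x)-\nu}{(1-\rho x)(1-\rho/x)}.$$

The numerator vanishes at $\rho$ and $1/\rho$. So $R(x)=\sum_jR_jx^j$ is a Laurent polynomial, and $R_j=R_{-j}$. Note that $x^2P(1/x)=(x-1)(x-\rho)-\kappa x^{2-k}$. Modulo functions analytic at $0$, we therefore have

$$R(x)\equiv\frac{x^2P(x)P(1/x)}{(1-x/\rho)^2(1-\rho x)^2}\equiv-\kappa x^{2-k}\cdot\frac{1-x}{1-x/\rho}\cdot\frac1{(1-x/\rho)(1-\rho x)}.$$

Both fractions on the right have nonnegative Taylor coefficients. Hence $R_j\le0$ for $j<0$, and by symmetry for all $j\ne0$. On the unit circle this implies $R(x)\ge R(1)$. By (6) and (7), $R(1)\ge0$. This proves $|Q|^2\ge\nu$ on the circle.

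In particular, $Q$ has no zeros on the circle for any $\delta\in(0,\delta_k']$. Its coefficients are continuous in $\delta$, so the number of its zeros in the disc is constant on this interval. For small $\delta$, Lemma 3 gives $0<b_i\le\lambda^i$, so this number is zero. $\square$

**Proof of Theorem 5.** If $\delta\le\delta_k$, then $v^2\le L_k\le M_k=v^2$. Now let $\delta_k<\delta<1$, and suppose that $L_k=V^2$. By Theorem 3, the tail sums $a_i$ of $\varphi_k^*$ define a polynomial $A^*(x)=\sum_ia_ix^i$.

*Step 1: $a_1>0$.* Otherwise $F(\varphi_k^*,h)=h_0+\delta s_{k-1}$ and $V=\sqrt{1+\delta^2}$. Since $k\ge3$, every maximizer has $h_0=1/V$, $h_1=0$ and $s_k\le\delta/V$. A $V$-feasible sequence is a maximizer, so (1) with $l=1$ gives $1\le\delta^2$. This contradicts $\delta<1$.

*Step 2: a stationary least favorable pair.* Consider pairs of sequences $(u(t),\epsilon(t))_{t\in\mathbb Z}$ in a real Hilbert space with the following properties:

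- all inner products are invariant under a common time shift;
- the $\epsilon(t)$ are orthogonal, with $\|\epsilon(t)\|\le1$;
- $\|u(t)\|\le\delta$, and $u(t)\perp\epsilon(t')$ for $t'>t-k$.

Let $\mathcal K$ be the set of their Gram matrices. It is defined by positive semidefiniteness and linear constraints, and its entries are bounded. It is therefore convex, and compact under entrywise convergence.

For a real polynomial $A$ with $A(0)=1$, define $e$ by (10) and put $r(A,K)=\|e(0)\|^2$. This function is convex in $A$, and affine and continuous in $K\in\mathcal K$.

Take the truncated sequences $u,\epsilon$ from the proof of Theorem 4. Their shifts $T^{-1/2}B^{-t}u$ and $T^{-1/2}B^{-t}\epsilon$, $t\in\mathbb Z$, define an element $K$ of $\mathcal K$. Consider the linear estimator whose weights have the coefficients of $A$ as tail sums, initialized as in Theorem 4. Its average error up to time $T$ is at most $r(A,K)+O(1/T)$, uniformly on $\mathcal Y_k$. Hence $\max_Kr(A,K)\ge L_k=V^2$ for every $A$.

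By the minimax theorem there is a single $K$ with $r(A,K)\ge V^2$ for all $A$. Fix a pair $(u,\epsilon)$ with this Gram matrix, and define $e$ by (10) with $A=A^*$. The bound (8) is valid in any Hilbert space, and it gives $r(A^*,K)\le V^2$. Thus $A^*$ minimizes $r(\cdot,K)$, and equality holds throughout (8).

*Step 3: consequence of minimality.* Put $\Delta=u+(1-B)\epsilon$. Minimality gives $e(0)\perp\Delta(-j)$ for $j\ge1$. Also $\epsilon(0)\perp\Delta(-j)$ for $j\ge1$. Therefore

$$n:=e+\epsilon=A^*(B)\Delta$$

is an orthogonal sequence.

*Step 4: consequence of equality in (8).* First, $\epsilon\ne0$. Otherwise $V\le\delta\sum_ia_i=F(\varphi_k^*,0)$, whereas a small positive $h_0$ increases $F$.

Apply (8) to $e(1)$, with $t=0$ and projections on $\epsilon(0),\epsilon(-1),\dots$. The resulting $h$ maximizes $F(\varphi_k^*,\cdot)$. It has $s_k>0$: if $s_k=0$, replacing $h$ by $\sqrt{1-x}\,h$ would gain at least $\delta a_1\sqrt x$ and lose only $O(x)$.

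Equality in the terms $i=0$ and $i=1$ of (8) now forces

$$u(1)=\delta\xi_{k-1}/s_{k-1},\qquad u(0)=\delta\xi_k/s_k.$$

The difference $\xi_{k-1}-\xi_k$ is a multiple of $\epsilon(1-k)$. By shift invariance, $(1-\theta B)u=\beta B^k\epsilon$ with $\theta=s_k/s_{k-1}>0$ and some real $\beta$. Consequently

$$(1-\theta B)n=A^*(B)\big((1-B)(1-\theta B)+\beta B^k\big)\epsilon.$$

The polynomial on the right has constant term $1$. Because $k\ge3$ and $\theta>0$, its degree $m$ is at least $2$. So the right side has a nonzero autocovariance at lag $m$. By Step 3, the autocovariances of the left side vanish at all lags from $2$ on. This contradiction shows that $L_k<M_k$. $\square$
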